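# Trading Memory for Rollouts in max@k Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning models are often scored on the best of $K$ attempts, a criterion known as max@k. In a finite-horizon Markov decision process, an optimal max@k policy remembers two numbers: the best return of the earlier rollouts, and the reward accumulated in the current one. We ask how many rollouts an agent needs to recover a $1-\epsilon$ fraction of the optimal value if it forgets one of them. Without the best return, $\Theta(K\log\log(1/\epsilon))$ rollouts are necessary and sufficient for large $K$. Without the cumulative reward, the answer is $K^{1/\epsilon+o(1)}$ whenever $1/\epsilon$ is an integer, and the exponent lies between $\lfloor 1/\epsilon\rfloor$ and $1/\epsilon$ for every $\epsilon\le 1/2$. For a $1/n$ fraction of the optimum, the exponent is exactly $1+1/(2^{n-1}-1)$. These exponents are attained by repeating one deterministic Markovian policy, whatever the horizon and the numbers of states and actions.

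## 1 Introduction

Large language models solve more problems when they may submit several attempts and are judged on the best one (Brown et al., 2024). Performance can then be raised by drawing more attempts or by drawing them more cleverly. The two options are commonly compared by the amount of sampling that the simple method needs to catch up with the clever one (Snell et al., 2025).

Poiani, Bernasconi and Celli (2026) formalized the best-of-$K$ objective in finite-horizon reinforcement learning. They proved that an optimal policy needs only two statistics of the past: the best return $M$ of the previous rollouts, and the cumulative reward $G$ of the current rollout. They also showed that neither can be dropped, and that Markovian policies can lose a factor $1.24-O(1/K)$. All these comparisons keep the number of rollouts fixed, although it is a quantity that the user chooses. So it is natural to ask *how many rollouts each kind of memory is worth*. It is not obvious that the answer is bounded independently of the environment.

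We show that it is, and that the two statistics have very different prices.

1. In Section 3 we show that $M$ is cheap. With $O(K\log\log(1/\epsilon))$ independent rollouts, one recovers a $1-\epsilon$ fraction of the value of $K$ adaptive rollouts. This order is optimal.
2. In Section 4.2 we show that $G$ is expensive. A policy that ignores it may need $K^{\lfloor 1/\epsilon\rfloor-o(1)}$ rollouts, even if it sees the step index and the full history of the earlier rollouts. The hard instances have two actions and size polynomial in $K$.
3. In Section 4.3 we show that, for $\epsilon\le1/2$, repeating one deterministic Markovian policy $K^{1/\epsilon+o(1)}$ times is always enough. The two bounds therefore match when $1/\epsilon$ is an integer. They extend to coarser approximations, and match for every integer approximation factor.

For example, independent rollouts that track their own progress reach 90% of the optimum with $O(K)$ samples. Markovian rollouts need $K^{10+o(1)}$ samples in the worst case.

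In a known environment, then, feedback between attempts can be replaced by moderately more parallel sampling. Replacing awareness of progress within an attempt can cost far more. This second effect disappears if the state contains the whole prefix of the attempt, so it concerns agents that act on a truncated or summarized context.

**Additional Related Works.** Measuring the loss of a simple method in extra resources is the approach of Bulow and Klemperer (1996). Brustle et al. (2022, 2024) proved that an online stopping rule needs $\Theta(\log\log(1/\epsilon))$ copies of an instance to approach a prophet. Section 3 finds the same rate in a different problem and, like Brustle et al. (2024), argues by approximate stochastic dominance. It also runs an adaptive policy on simulated observations, a standard device for bounding adaptivity gaps (see Asadpour and Nazerzadeh, 2016; Bradac et al., 2019). That device alone gives $O(K\log(1/\epsilon))$.

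Adding the cumulative reward to the state is classical in risk-sensitive control (Bäuerle and Ott, 2011). Exponential utilities do not require it (Howard and Matheson, 1972; see also Marthe et al., 2023), and our Markovian policies are built from truncated versions of them.

Berker et al. (2024) bound the value of recall in extensive-form games, for a single play and in terms of the game tree. One of their examples requires an absent-minded player, in the sense of Piccione and Rubinstein (1997), to repeat one action and then another. Our lower bound poses a similar task, but to a player who can read a clock. Finally, Azarmehr et al. (2026) separate independent sampling from algorithms that rewind to intermediate states. Here every rollout starts from the initial state.

## 2 Preliminaries

**Markov Decision Process.** We consider a Markov decision process (MDP) with $S$ states, finitely many actions, horizon $H$, step-dependent transitions and a fixed initial state $s_1$. A *node* is a pair $x=(h,s)$, and it is terminal if $h=H+1$. We write $x_1=(1,s_1)$. Action $a$ at node $x$ yields a deterministic reward $r(x,a)\ge0$ and a random next node $x'$. Our results are invariant under scaling, so rewards may be normalized to $[0,1]$.

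A *one-rollout policy* $\nu$ may use the history of its rollout and private randomness. We write $\mathbb P^\nu_x$ and $\mathbb E^\nu_x$ for a rollout started at $x$, and $X$ for its return. The subscript is omitted when $x=x_1$.

**Policy Classes.** In the max@k decision process, the agent performs $N$ rollouts from $x_1$, one after another. If their returns are $X_1,\dots,X_N$, its value is $\mathbb E[\max_iX_i]$. We distinguish four classes by what the action distribution at step $h$ of rollout $i$ may depend on:

- $\Pi_{\rm hist}$: the entire history;
- $\Pi_{\rm noM}$: the tuple $(i,h,s,G)$, where $G$ is the reward collected so far in rollout $i$;
- $\Pi_{\rm noG}$: the tuple $(i,h,s)$ and the entire history of rollouts $1,\dots,i-1$;
- $\Pi_{\rm Markov}$: the tuple $(i,h,s)$.

Let $V_N(\Pi)$ be the best value in $\Pi$ with $N$ rollouts, and let $V^\star_K=V_K(\Pi_{\rm hist})$.

**The Rollout Cost of a Class.** For $\epsilon\in(0,1)$, let $N_{\rm noM}(K,\epsilon)$ be the least $N$ such that
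$$V_N(\Pi_{\rm noM})\ge(1-\epsilon)V_K^\star\quad\text{in every MDP.}$$
Define $N_{\rm noG}$ and $N_{\rm Markov}$ in the same way. All three are non-increasing in $\epsilon$, and $N_{\rm noG}\le N_{\rm Markov}$.

We use the following elementary bound (Lai and Robbins, 1976), valid for every $v\in\mathbb R$:
$$\max_iX_i\le v+\sum_i(X_i-v)_+. \tag{1}$$

## 3 Forgetting the Best Return

We begin with policies whose rollouts do not communicate, and can thus be run in parallel.

**Theorem 1 (Independent Rollouts).** *For every $K\ge1$ and $\epsilon<1/e$,*
$$N_{\rm noM}(K,\epsilon)\le 2K\big(1+\lceil\log_2\ln(1/\epsilon)\rceil\big).$$
*Conversely, as $\epsilon\to0$, uniformly over $K\ge2\log_2\ln(1/\epsilon)$,*
$$N_{\rm noM}(K,\epsilon)\ge\big(\tfrac18-o(1)\big)K\log_2\ln(1/\epsilon).$$

**Results.** For fixed accuracy, forgetting $M$ costs a constant factor in rollouts. No single constant works for all accuracies, but the factor grows very slowly.

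**Technical Remarks.** Returns that are hard to reach are covered by independent copies of a typical rollout of the optimal policy. The difficulty lies with easy returns, which the optimal policy misses with tiny probability. We group these by the order of magnitude of the *logarithm* of the smallest possible failure probability. Only $O(\log\log(1/\epsilon))$ groups matter, and one policy serves each group. An adaptive agent can move to the next group at its first success, whereas a non-adaptive agent may have to pay for every group. The proof is in Appendix A.

## 4 Forgetting the Cumulative Reward

We now turn to policies that are Markovian within each rollout. Section 4.1 defines the exponent that governs their cost. Sections 4.2 and 4.3 give the lower and upper bounds, which are proved in Appendix B.

### 4.1 The Exponent

Define $\Phi(t)=1$ for $t\in[0,1]$, and
$$\Phi(n+\theta)=2^{n-1}(1+\theta)\qquad\text{for integers }n\ge1\text{ and }\theta\in[0,1].$$
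For $\epsilon\in(0,1)$, let
$$\rho=\frac1{1-\epsilon},\qquad\gamma(\epsilon)=\frac{\Phi(\rho)}{\Phi(\rho)-1}.$$
If $\epsilon\le1/2$, then $\gamma(\epsilon)=1/\epsilon$. If $1-\epsilon=1/n$ for an integer $n\ge2$, then $\gamma(\epsilon)=1+1/(2^{n-1}-1)$. Throughout this section, $\epsilon$ is fixed and $K\to\infty$.

### 4.2 Lower Bound

**Theorem 2 (Lower Bound).** *Suppose that $\rho=n+1/m$ for positive integers $n$ and $m$. Then*
$$N_{\rm noG}(K,\epsilon)\ge K^{\gamma(\epsilon)-o(1)}.$$
*Each exponent below $\gamma(\epsilon)$ is witnessed by MDPs with two actions and with $S$ and $H$ polynomial in $K$.*

**Results.** The hypothesis holds whenever $1/\epsilon$ or $1/(1-\epsilon)$ is an integer. By monotonicity, $N_{\rm noG}(K,\epsilon)\ge K^{\lfloor1/\epsilon\rfloor-o(1)}$ for every $\epsilon\le1/2$. Moreover, $\gamma(\epsilon)>1$ for all $\epsilon$. Hence $O(K)$ Markovian rollouts cannot guarantee any constant fraction of $V_K^\star$. The competing policy in the proof uses a single bit of memory, namely whether $G>0$.

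**The Source of the Exponent.** Informally, consider a long corridor with a gate at its far end. The agent survives a passage through the gate with probability $p$, and each passage pays $1/m$. Leaving the corridor by its entrance pays $1$ and ends the rollout. An agent that knows $G$ walks in, passes the gate and walks out. It collects $1+1/m$ with probability about $p$.

An agent that cannot tell whether it is on its way in or out has two options. It can leave at once and collect $1$, or stay at the gate and try to pass it $m+1$ times. So it exceeds $1$ with probability about $p^{m+1}$. With $p\approx1/K$ and $\epsilon\approx1/(m+1)$, this suggests the cost $K^{1/\epsilon}$. Several corridors and gates in series lead to $\Phi$.

**Technical Remarks.** A Markovian policy observes $h$, so in an ordinary corridor it can simply turn around at the right time. The main task is to make the clock useless. We use nested random delays, with each position of the corridor running on a finer time scale than the previous one. Lemma 1 shows that, if each forward step is survived with probability $e^{-\delta}$, then a Markovian round trip of length $\ell$ succeeds with probability at most $\delta^{-1}e^{-\Omega(\delta^{3/4}\ell)}$. An agent with memory succeeds with probability $e^{-O(\delta\ell)}$. For small $\delta$, the corridor barely affects the exponent of the second agent and is prohibitive for the first.

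### 4.3 Upper Bound

**Theorem 3 (Upper Bound).** *For every $\epsilon\in(0,1)$,*
$$N_{\rm Markov}(K,\epsilon)\le K^{\gamma(\epsilon)+o(1)}.$$
*The guarantee is attained by using the same deterministic Markovian policy in every rollout.*

**Results.** Theorems 2 and 3 show that both $N_{\rm noG}$ and $N_{\rm Markov}$ equal $K^{\gamma(\epsilon)+o(1)}$ whenever $\rho=n+1/m$. Some values follow.

| Fraction of $V_K^\star$ | 1/4 | 1/3 | 2/5 | 1/2 | 2/3 | 9/10 | 99/100 |
|---|---|---|---|---|---|---|---|
| Exponent of $K$ | 8/7 | 4/3 | 3/2 | 2 | 3 | 10 | 100 |

At these accuracies, once $G$ is forgotten, the worst-case exponent is not improved by randomizing, by varying the policy across rollouts, or by remembering earlier rollouts. For other values of $\rho$, our bounds only bracket the exponent, and we do not claim that $\gamma(\epsilon)$ is exact.

The mechanism is easiest to see for tail probabilities, where it gives an explicit inequality.

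**Proposition 1 (Markovian Tail Guarantee).** *Let $v,p>0$ and $\epsilon\in(0,1)$. If some one-rollout policy satisfies $\mathbb P^\nu(X\ge v)\ge p$, then some deterministic Markovian policy $\mu$ satisfies*
$$\mathbb P^\mu\big(X\ge(1-\epsilon)v\big)\ge\frac{\epsilon}{e}\,p^{1/\epsilon}.$$

**Technical Remarks.** Maximizing $\mathbb E[e^{\lambda X}]$ gives a Markovian policy, but this policy may chase huge returns of negligible probability. Proposition 1 prevents that by capping the value at every step of the Bellman recursion.

Theorem 3 needs two refinements. Rare large returns may account for much of $V_K^\star$, so we work with the expected excess $\mathbb E[(X-v)_+]$. Also, the exponent $1/\epsilon$ is not sharp when $\epsilon>1/2$. We therefore let each node choose its own remaining target from an interval, at an exponential price, and act optimally for that target (Lemma 2). Applying the resulting inequality along a sliding window of targets yields $\Phi$.

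## A Proofs of Section 3: Forgetting the Best Return

### A.1 Proof of Theorem 1: Upper Bound

**Step 1: Two Bounds on the Optimal Policy.** Let $\pi$ be optimal for $K$ rollouts, and set $y(t)=\mathbb P^\pi(\max_iX_i\ge t)$. Let $\bar\nu$ draw $i$ uniformly from $\{1,\dots,K\}$, simulate the first $i-1$ rollouts of $\pi$ privately, and play the $i$-th one. By a union bound,
$$\mathbb P^{\bar\nu}(X\ge t)\ge y(t)/K.$$

Next, let $f(t)=\max_\nu\mathbb P^\nu(X\ge t)$ and $\Lambda(t)=-K\ln(1-f(t))\in[0,\infty]$. Conditioning on one rollout at a time gives
$$1-y(t)\ge e^{-\Lambda(t)}.$$
The function $\Lambda$ is a non-increasing, left-continuous step function. It is infinite at $0$ and vanishes for large $t$.

**Step 2: The Independent Rollouts.** Let $J=\lceil\log_2\ln(1/\epsilon)\rceil$. For $0\le j<J$, let $t_j$ be the largest $t$ with $\Lambda(t)\ge2^j$, and let $\nu_j$ attain $f(t_j)$. Run each of $\bar\nu,\nu_0,\dots,\nu_{J-1}$ independently $2K$ times, and let $Y$ be the best return. Then $\mathbb P(Y<t_j)\le e^{-2^{j+1}}$. For $t>0$ there are three cases.

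- If $\Lambda(t)<1$, then $y(t)\le1-1/e$. Hence $\mathbb P(Y\ge t)\ge1-e^{-2y(t)}\ge y(t)$.
- If $2^j\le\Lambda(t)<2^{j+1}$ with $0\le j<J$, then $t\le t_j$. Hence $\mathbb P(Y<t)\le e^{-\Lambda(t)}\le1-y(t)$.
- If $\Lambda(t)\ge2^J$, then $t\le t_{J-1}$. Hence $\mathbb P(Y<t)\le e^{-2^J}\le\epsilon$.

In all cases $\mathbb P(Y\ge t)\ge(1-\epsilon)y(t)$. Integrating gives $\mathbb E[Y]\ge(1-\epsilon)V_K^\star$.

**Step 3: Compression.** Fix the policies of all rollouts but one. By independence, the value is the expectation of a fixed function of the remaining return. By backward induction, a policy depending only on $(h,s,G)$ maximizes it. Making this replacement for each rollout in turn gives a policy in $\Pi_{\rm noM}$ with at least the same value. ∎

### A.2 Proof of Theorem 1: Lower Bound

**Step 1: The Instance.** Let $n$ be the largest integer with $3n2^n\le\ln(1/\epsilon)$. Then $n=(1-o(1))\log_2\ln(1/\epsilon)$ and $K\ge2n$. For $1\le j\le n$, set
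$$\lambda_j=4n2^j,\qquad\alpha_j=e^{-\lambda_j/K},\qquad v_j=\sum_{i=j}^ne^{\lambda_i/2}.$$
Take $H=2$. Playing action $j$ in the initial state leads to return $v_j$ with probability $1-\alpha_j$, and to return $0$ otherwise. Note that $v_1\le e^{3n2^n}\le1/\epsilon$. Under any policy, the best return $Y$ satisfies
$$v_1-\mathbb E[Y]=\sum_je^{\lambda_j/2}\,\mathbb P(Y<v_j). \tag{2}$$

**Step 2: An Adaptive Policy.** Play action $n$ until it succeeds, then action $n-1$ until it succeeds, and so on. The waiting times $T_j$ are independent and geometric, and $\mathbb P(T_j>t)\le\alpha_j^t$ for every integer $t$. For $i>j$ and $k=2^{i-j}$, we have $\alpha_i=\alpha_j^k$, so
$$\mathbb E\big[\alpha_j^{-T_i}\big]=\frac{1-\alpha_j^k}{\alpha_j(1-\alpha_j^{k-1})}\le\frac{k}{(k-1)\alpha_j}.$$
Since $\prod_{l\ge1}(1-2^{-l})^{-1}<4$,
$$\mathbb P(Y<v_j)=\mathbb P(T_j+\dots+T_n>K)\le\alpha_j^K\prod_{i>j}\mathbb E\big[\alpha_j^{-T_i}\big]\le4\alpha_j^{K-n}\le4e^{-\lambda_j/2}.$$
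By (2), $V_K^\star\ge v_1-4n$. Hence $(1-\epsilon)V_K^\star\ge v_1-5n$.

**Step 3: Non-Adaptive Policies.** By multilinearity, some optimal policy in $\Pi_{\rm noM}$ plays each action $i$ a fixed number $N_i$ of times. For this policy, $\mathbb P(Y<v_j)=\exp(-\sum_{i\le j}N_i\lambda_i/K)$. If its value is at least $v_1-5n$, then every term of (2) is at most $5n\le e^{\lambda_j/4}$. This gives
$$\sum_{i\le j}2^{i-j}N_i\ge K/4\qquad\text{for every }j.$$
Summing over $j$ yields $2\sum_iN_i\ge nK/4$. ∎

## B Proofs of Section 4: Forgetting the Cumulative Reward

### B.1 Proof of Theorem 2

**Proof Roadmap.** We first define MDPs in which the step index describes a position in a tree. We then prove that Markovian policies rarely traverse a corridor in both directions. Finally, we place corridors and gates in series.

#### B.1.1 Tree MDPs

Fix integers $D,L\ge2$ and build an ordered tree as follows. The root has $D$ children. Every vertex of depth $1,\dots,L-1$ also has $D$ children, unless it is the last among its siblings. All other vertices are childless. Each depth $j\in\{1,\dots,L-1\}$ has a survival probability $\sigma_j$ and a reward $b_j\in[0,1]$.

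A rollout first moves from the root to a uniformly random child. After that, there are two actions.

- Action **in**, at a vertex of depth $j$, moves to a uniformly random child with probability $\sigma_j$. Otherwise the agent *dies*: it keeps its rewards and collects no more.
- Action **out**, at a child of a vertex $z$ of depth $j\ge1$, pays $b_j$ and moves to the next sibling of $z$. At a child of the root, it pays $1$ and ends the rollout.

At childless vertices, both actions count as **out**.

Every move goes forward in the preorder numbering $h(\cdot)$ of the tree, where the root has number $1$. To obtain a finite-horizon MDP, take the vertices and one absorbing state as states, and let $H$ be the number of vertices. An agent at $z$ idles without reward until step $h(z)$, when its action takes effect. Then $S,H\le D^{L+1}$. A deterministic Markovian policy amounts to a labeling of the vertices by **in** and **out**, and a randomized one is a mixture of labelings.

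Playing **in** at $z$ starts an *excursion from $z$*. The excursion is *completed* if the agent reaches the next sibling of $z$. Excursions are nested, and every excursion inside a completed one is completed.

#### B.1.2 Corridors

Fix $\delta\in(0,1]$ and an integer $\ell\ge1$. A *corridor* is a sequence of depths $j_0,\dots,j_0+\ell$, each with survival probability $e^{-\delta}$ and reward $0$. A *round trip* is a completed excursion from depth $j_0$ that contains an excursion from depth $j_0+\ell$.

**Lemma 1 (Corridor Lemma).** *Under any labeling, an excursion from any vertex of depth $j_0$ is a round trip with probability at most*
$$\delta^{-1}\big(1+\delta^{3/4}/3\big)^{-(\ell-1)}.$$

*Proof.* Consider an excursion from a vertex $z$ of the corridor, conditioned on surviving its first move. Let $R(z)$ be the probability that it is completed. If $z$ has depth $j_0+\ell-t$ with $1\le t\le\ell$, let $B(z)$ be the probability that it is completed and contains an excursion from depth $j_0+\ell$. Put $\psi(y)=\sqrt y-y$. We prove by induction on $t$ that
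$$B(z)\le\beta_t\,\psi(R(z)),\qquad\beta_t=3\delta^{-1}\big(1+\delta^{3/4}/3\big)^{-(t-1)}. \tag{3}$$
Since $\psi\le1/4$, the case $t=\ell$ proves the lemma.

*Runs.* The excursion lands on a uniformly random child of $z$. Let $z_1,\dots,z_k$ be the maximal run of consecutive children labeled **in** that begins there, where $k=0$ is possible. The excursion is completed exactly when the excursions from $z_1,\dots,z_k$ are all completed.

Write $u_j=\mathbb P(k=j)$. If a child starts a run of length $j$, then the child $j$ places to its right is labeled **out**. This correspondence is injective, so
$$u_j\le u_0\quad\text{for all }j.$$
(This is the observation behind the recurrence formula of Kac, 1947.)

Given the starting child, let $I$ be a Bernoulli variable of mean $e^{-\delta k}$, and define
$$Z=I\prod_{i=1}^k\sqrt{R(z_i)}\in[0,1].$$
Then $R(z)=\mathbb E[Z^2]$. The probability space splits into three events:

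- $\{k=0\}$, of probability $u_0$, on which $Z=1$;
- $\{I=0\}$, of probability $\kappa$, on which $Z=0$;
- $\mathcal E=\{k\ge1,\ I=1\}$, of probability $w$.

Let $w_j=u_je^{-\delta j}$, so that $w=\sum_{j\ge1}w_j$. We have
$$\kappa=\sum_{j\ge1}w_j(e^{\delta j}-1)\ge\delta\sum_{j\ge1}jw_j\ge\delta w,\qquad u_0\ge(e^\delta-1)w\ge\delta w.$$
These imply $2u_0\kappa\ge\delta w(u_0+\kappa)=\delta w(1-w)$. In addition,
$$\delta w^2\le2\delta\sum_{j\ge1}w_j\sum_{i=1}^jw_i\le2\delta u_0\sum_{j\ge1}jw_j\le2u_0\kappa.$$
Adding the two bounds gives the first inequality in
$$u_0\kappa\ge\delta w/4,\qquad1-w\ge\sqrt\delta/2. \tag{4}$$
The second is trivial if $w<1/4$. Otherwise it follows from $(1-w)^2\ge4u_0\kappa\ge\delta w$.

*Base case.* For $t=1$, we have $B(z)=\mathbb E[Z^2\mathbf 1_{\mathcal E}]\le\min\{R(z),w\}$. Also $w\le\kappa/\delta\le(1-R(z))/\delta$. Since $\min\{y,1-y\}\le3\psi(y)$ on $[0,1]$, we obtain (3).

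*Inductive step.* Let $t\ge2$ and $y_i=\sqrt{R(z_i)}$. A union bound and the inductive hypothesis give
$$B(z)\le\mathbb E\Big[e^{-\delta k}\sum_iB(z_i)\prod_{i'\ne i}R(z_{i'})\Big]\le\beta_{t-1}\,\mathbb E\Big[e^{-\delta k}\Big(\prod_iy_i\Big)\sum_i(1-y_i)\prod_{i'\ne i}y_{i'}\Big].$$
The last sum is the probability that exactly one of $k$ independent coins with success probabilities $y_i$ fails. It is therefore at most $1-\prod_iy_i$, and so
$$B(z)\le\beta_{t-1}U,\qquad U:=\mathbb E[Z(1-Z)].$$

If $w=0$, then $U=0$ and (3) holds. Suppose $w>0$. Since $Z(1-Z)$ vanishes outside $\mathcal E$, Cauchy–Schwarz shows that both $\mathbb E[Z^2\mathbf 1_{\mathcal E}]$ and $\mathbb E[(1-Z)^2\mathbf 1_{\mathcal E}]$ are at least $U^2/w$. Write $\operatorname{Var}Z=\frac12\mathbb E[(Z-Z')^2]$ with an independent copy $Z'$. Keeping only the pairs that fall in different events, we get
$$\begin{aligned}\operatorname{Var}Z&\ge u_0\,\mathbb E[(1-Z)^2\mathbf 1_{\mathcal E}]+\kappa\,\mathbb E[Z^2\mathbf 1_{\mathcal E}]+u_0\kappa\\&\ge\frac{(1-w)U^2}{w}+\frac{\delta w}4\ \ge\ U\sqrt{\delta(1-w)}\ \ge\ \frac{\delta^{3/4}}{\sqrt2}\,U,\end{aligned}$$
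by (4) and the AM–GM inequality. Finally,
$$\psi(R(z))=U+\sqrt{\mathbb E[Z^2]}-\mathbb E[Z]\ \ge\ U+\tfrac12\operatorname{Var}Z\ \ge\ \big(1+\delta^{3/4}/3\big)U.$$
Together with $B(z)\le\beta_{t-1}U$, this proves (3). ∎

#### B.1.3 Putting Everything Together

**Step 1: Instance Construction.** Fix $0<\gamma'<\gamma''<\gamma(\epsilon)$. Let $(m_1,\dots,m_d)$ consist of $n-1$ ones, followed by $m$ and $mm'$, where $m'$ is a positive integer. Each term divides the next. Set
$$T=1+\sum_i\frac1{m_i}>\rho,\qquad P=\prod_i\Big(1+\frac1{m_i}\Big)=\Phi(\rho)\Big(1+\frac1{mm'}\Big).$$
Since $\gamma(\epsilon)(1-1/\Phi(\rho))=1$, we can choose $m'$ large and $\delta$ small, independently of $K$, so that
$$\gamma''\big(1-1/P+8d\delta^{1/4}\big)<1. \tag{5}$$
Define
$$\Gamma=\Gamma_0=\gamma''\ln K,\qquad\Gamma_i=\frac{\Gamma_{i-1}}{1+1/m_i},\qquad c_i=\Gamma_{i-1}-\Gamma_i=\frac{\Gamma_i}{m_i}.$$
Take $K$ large enough that every $c_i\ge1$. Let
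$$D=1+\lceil1/\delta\rceil,\qquad\ell=1+\lceil4\Gamma\delta^{-3/4}\rceil,\qquad L=d(\ell+2)+1.$$

Split the depths $1,\dots,L-1$ into $d$ consecutive blocks. Block $i$ is a corridor of $\ell+1$ depths followed by one more depth, called *gate $i$*. This gate has survival probability $e^{-c_i}$ and reward $1/m_i$. Since $D$ is constant and $L=O(\log K)$, the MDP has size polynomial in $K$.

**Step 2: A Policy with Memory.** Play **in** while $G=0$, and **out** afterwards. Suppose that the agent survives and meets no last sibling before depth $L$. It then receives the reward of gate $d$, walks out, and collects $T$ in total. Since $1-1/D\ge e^{-\delta}$, this has probability at least
$$\exp\Big(-2\delta L-\sum_ic_i\Big)\ge\exp\Big(-\Gamma\big(1-1/P+8d\delta^{1/4}\big)-O(1)\Big).$$
By (5), $K$ times this probability tends to infinity. Hence $V_K^\star\ge T-o(1)$.

**Step 3: Markovian Policies.** Fix a labeling. Each **in** move is survived with probability at most $e^{-\delta}$, so the expected number of excursions is at most $1/(1-e^{-\delta})\le2/\delta$. By Lemma 1 and the inequality $\ln(1+y/3)\ge y/4$ on $[0,1]$,
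$$\mathbb P(\text{some corridor has a round trip})\le2\delta^{-2}e^{-\Gamma}. \tag{6}$$

Charge $c_i$ each time the agent survives an **in** move at gate $i$, and let $C$ be the total charge. The exponential of the running charge, set to zero at death, is a nonnegative supermartingale starting at $1$. The charge grows only on survived moves, so the maximal inequality gives
$$\mathbb P(C\ge t)\le e^{-t}\qquad\text{for all }t\ge0. \tag{7}$$

We claim that *if $X>1$ and there is no round trip, then $C\ge\Gamma$*. Since $X>1$, some gate reward is collected. The final reward $1$ is then not collected, as this would require a round trip in the first corridor. So $X=\sum_ik_i/m_i$, where $k_i$ counts the completed excursions from gate $i$.

Let $j$ be the largest index with $k_j>0$. By divisibility, $X$ is a multiple of $1/m_j$, and hence $X\ge1+1/m_j$. For each $i<j$, an excursion from gate $j$ lies inside an excursion from gate $i$. The latter is not completed, since otherwise corridor $j$ would have a round trip. Thus gate $i$ is survived at least $k_i+1$ times. As the $\Gamma_i$ decrease,
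$$C\ \ge\ \sum_{i<j}c_i+\sum_{i\le j}\frac{k_i\Gamma_i}{m_i}\ \ge\ \Gamma-\Gamma_{j-1}+\Gamma_jX\ \ge\ \Gamma.$$
This proves the claim.

Each gate reward is at most $1$ and follows its own charge of at least $1$, so $(X-1)_+\le C$ always. Combining this with the claim, (6) and (7),
$$\mathbb E[(X-1)_+]\le2\delta^{-2}\Gamma e^{-\Gamma}+\mathbb E\big[C\,\mathbf 1\{C\ge\Gamma\}\big]\le4\delta^{-2}\Gamma e^{-\Gamma}. \tag{8}$$

**Step 4: Conclusion.** Under a policy in $\Pi_{\rm noG}$, each rollout follows a mixture of labelings once we condition on the earlier rollouts. So (8) holds for every rollout. For $N\le K^{\gamma'}$, inequality (1) gives
$$V_N(\Pi_{\rm noG})\le1+4\delta^{-2}\Gamma K^{\gamma'-\gamma''}=1+o(1).$$
On the other hand, $(1-\epsilon)V_K^\star\ge T/\rho-o(1)$, and $T/\rho>1$. Hence $N_{\rm noG}(K,\epsilon)>K^{\gamma'}$ for all large $K$. ∎

### B.2 Proof of Proposition 1

Scale the rewards so that $v=1$, and fix $\lambda>0$. Set $W=e^{-\lambda}$ at terminal nodes. At the other nodes, define
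$$W(x)=\max_a\ \min\big\{1,\ e^{\lambda r(x,a)}\,\mathbb E[W(x')\mid x,a]\big\},$$
and let $\mu(x)$ attain the maximum.

By backward induction, Jensen's inequality and $r\ge0$, every one-rollout policy $\nu$ satisfies $W(x)\ge\mathbb E_x^\nu[\min\{1,e^{\lambda(X-1)}\}]$. In particular, $W(x_1)\ge p$.

We next show by backward induction that
$$\mathbb P_x^\mu(X\ge u)\ge e^{-\lambda u}W(x)-e^{-\lambda}\qquad\text{for all }u>0.$$
At terminal nodes, the right side is negative. At any other node, let $r=r(x,\mu(x))$. If $r\ge u$, the left side is $1$, which suffices because $W\le1$. If $r<u$, apply the inductive hypothesis at $(x',u-r)$ and use $W(x)\le e^{\lambda r}\mathbb E[W(x')]$.

Now take $u=1-\epsilon$ and $e^{-\lambda}=(up)^{1/\epsilon}$. Then
$$\mathbb P^\mu(X\ge1-\epsilon)\ge\epsilon(1-\epsilon)^{(1-\epsilon)/\epsilon}p^{1/\epsilon}\ge\frac\epsilon e\,p^{1/\epsilon}.\qquad∎$$

### B.3 Proof of Theorem 3

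**Proof Roadmap.** We compare the quantities
$$F(x,w)=\max_\nu\mathbb E_x^\nu[(X-w)_+],\qquad q=\max_\mu\mathbb E^\mu\big[X\,\mathbf 1\{X\ge1\}\big].$$
Here $\nu$ ranges over all one-rollout policies, and $\mu$ over deterministic Markovian ones. Write $F(w)=F(x_1,w)$. Lemma 2 bounds $F(v)$ in terms of $q$ and the values of $F$ on a window of length one. Lemma 3 iterates this bound. We conclude by observing that $F$ controls $V_K^\star$ from above, while $q$ controls the Markovian value from below.

For each $x$, the function $F(x,\cdot)$ is non-increasing and 1-Lipschitz on $\mathbb R$. At non-terminal nodes it satisfies the Bellman equation
$$F(x,w)=\max_a\mathbb E\big[F(x',w-r(x,a))\mid x,a\big]. \tag{9}$$

#### B.3.1 Comparing the Two Tails

**Lemma 2 (Window Lemma).** *For $0\le b\le v$ and $\lambda\ge1$,*
$$F(v)\le2e^\lambda q+(1+\lambda)\max_{t\in[b,b+1]}e^{-\lambda(v-t)}F(t).$$

*Proof.* Define
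$$W(x)=\max_{w\in[b,v]}e^{-\lambda(v-w)}F(x,w),$$
and let $w(x)$ be a maximizer. Let $\mu(x)$ attain the maximum in (9) at $(x,w(x))$. Then $\mu$ is deterministic and Markovian. Since $b\ge0$, we have $W=0$ at terminal nodes. Below, $r$ and $x'$ are the reward and the next node under $\mu(x)$.

*Large values.* We first show by backward induction that
$$\mathbb E_x^\mu[X]\ge W(x)-1. \tag{10}$$
This is trivial if $W(x)\le1$. Otherwise $F(x,w(x))>1\ge1/\lambda$. Since $F(x,\cdot)$ is 1-Lipschitz, a small increase of $w$ from $w(x)$ would strictly increase $e^{\lambda w}F(x,w)$. Therefore $w(x)=v$, and
$$W(x)=\mathbb E[F(x',v-r)]\le r+\mathbb E[F(x',v)]\le r+\mathbb E[W(x')].$$
The inductive hypothesis now gives (10).

*The main induction.* Let $\varphi_y(t)=e^{-\lambda(v-t)}(y-t)_+$ and $\chi(y)=\max_{t\in[b,b+1]}\varphi_y(t)$. Define
$$Q(x,g)=\mathbb E_x^\mu\big[(g+X)\mathbf 1\{g+X\ge1\}\big],\qquad J(x,g)=\max_\nu\mathbb E_x^\nu[\chi(g+X)].$$
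We claim that, for every node $x$ and every $g\in[0,1)$,
$$e^{\lambda g}W(x)\le2e^\lambda Q(x,g)+J(x,g). \tag{11}$$
This holds at terminal nodes. At any other node, write $w=w(x)$ and consider three cases.

1. *$g+r\ge1$.* By (10), $Q(x,g)=g+\mathbb E_x^\mu[X]\ge\max\{1,W(x)-1\}\ge W(x)/2$. Since $g<1$, (11) follows.

2. *$g+r<1$ and $w-r\ge b$.* Then $w-r\in[b,v]$, so
$$W(x)=e^{-\lambda(v-w)}\mathbb E[F(x',w-r)]\le e^{\lambda r}\mathbb E[W(x')].$$
Moreover, $Q(x,g)=\mathbb E[Q(x',g+r)]$ and $J(x,g)\ge\mathbb E[J(x',g+r)]$. The inductive hypothesis at $(x',g+r)$ gives (11).

3. *$g+r<1$ and $w-r<b$.* Then $g+w\in[b,b+1]$. Taking $t=g+w$ in the definition of $\chi$ gives
$$J(x,g)\ge e^{-\lambda(v-g-w)}F(x,w)=e^{\lambda g}W(x).$$

Applying (11) at $(x_1,0)$, we get $F(v)\le W(x_1)\le2e^\lambda q+J(x_1,0)$. Finally, $\varphi_y$ is locally Lipschitz and $\varphi_y'\le\lambda\varphi_y$ almost everywhere, so
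$$\chi(y)\le\varphi_y(b)+\lambda\int_b^{b+1}\varphi_y(t)\,dt.$$
Every policy satisfies $\mathbb E^\nu[\varphi_X(t)]\le e^{-\lambda(v-t)}F(t)$. Taking expectations bounds $J(x_1,0)$ by the second term in the statement. ∎

**Lemma 3 (Tail Comparison).** *Let $v,\eta>0$ and $\Gamma\ge\Phi(v)$. If $F(0)\le1$ and $q\le e^{-\Gamma}$, then*
$$F(v)\le(3+\Gamma)^{\lceil v/\eta\rceil}\exp\Big(-\Gamma+\frac{\Gamma}{\Phi(v/(1+\eta))}\Big).$$

*Proof.* The function $\Phi$ is convex and satisfies $\Phi(t+1)\le2\Phi(t)$. Hence
$$\Phi(t+s)\le(1+s)\Phi(t)\qquad\text{for }t\ge0,\ s\in[0,1]. \tag{12}$$
For $u\in[0,v]$, let $\lambda(u)=\Gamma/\Phi(u/(1+\eta))$, which lies in $[1,\Gamma]$. We prove by induction on $k\ge0$ that
$$F(u)\le(3+\Gamma)^ke^{\lambda(u)-\Gamma}\qquad\text{for }0\le u\le\min\{v,k\eta\}.$$

If $u\le1+\eta$, then $\lambda(u)=\Gamma$, and the bound follows from $F(u)\le F(0)\le1$. This covers $k=0$.

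If $u>1+\eta$, apply Lemma 2 with target $u$, with $b=u-1-\eta$, and with $\lambda=\lambda(u)$. Every $t\in[b,b+1]$ satisfies $t\le(k-1)\eta$ and $0<u-t\le1+\eta$. By (12), $\lambda(t)\le(1+u-t)\lambda(u)$. The inductive hypothesis then gives
$$e^{-\lambda(u)(u-t)}F(t)\le(3+\Gamma)^{k-1}e^{\lambda(u)-\Gamma}.$$
Therefore
$$F(u)\le\big(2+(1+\Gamma)(3+\Gamma)^{k-1}\big)e^{\lambda(u)-\Gamma}\le(3+\Gamma)^ke^{\lambda(u)-\Gamma}.\qquad∎$$

#### B.3.2 Putting Everything Together

Fix $\gamma'>\gamma''>\gamma(\epsilon)$. By continuity, there is $\eta\in(0,1)$ such that $v=\rho(1-\eta)-\eta$ is positive and
$$\gamma''\Big(1-\frac1{\Phi(v/(1+\eta))}\Big)>1. \tag{13}$$
Below, "large $K$" means larger than a threshold depending only on these constants.

Take any MDP with $V_K^\star>0$, and scale its rewards so that $V_K^\star=\rho(1-\eta)$. We must reach value $1-\eta$ with $N=\lceil K^{\gamma'}\rceil$ rollouts of one deterministic Markovian policy.

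The optimal expected return is $F(0)$, and a deterministic Markovian policy attains it. So we are done if $F(0)>1$.

Suppose that $F(0)\le1$. By (1), $V_K^\star\le v+KF(v)$, and thus $F(v)\ge\eta/K$. If $q\le K^{-\gamma''}$, then Lemma 3 with $\Gamma=\gamma''\ln K$, together with (13), would give $F(v)<\eta/K$ for large $K$. Hence $q>K^{-\gamma''}$.

Let $\mu$ attain $q$, and let $p=\mathbb P^\mu(X\ge1)\in(0,q]$. Run $\mu$ in all $N$ rollouts. With probability at least $1-e^{-Np}$, some return is at least $1$. Given this event, the first such return has mean $q/p$. Since $(1-e^{-Ny})/y$ decreases in $y>0$,
$$\mathbb E\big[\max_iX_i\big]\ \ge\ \big(1-e^{-Np}\big)\frac qp\ \ge\ 1-e^{-Nq}\ \ge\ 1-\exp\big(-K^{\gamma'-\gamma''}\big).$$
The right side is at least $1-\eta$ for large $K$. As $\gamma'>\gamma(\epsilon)$ was arbitrary, the theorem follows. ∎
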